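# CQA-Rewritability of Exchange-Repairs: The Decidability Frontier under Target Keys

Claude

*Autonomous unpublished manuscript*

## Abstract

The exchange-repair semantics of ten Cate, Halpert, and Kolaitis answers a target query by ranging over the maximal subinstances of the source that have a solution. For GAV schema mappings with target egds, they rewrote these XR-certain answers as ordinary consistent answers over the source schema. They also gave a LAV mapping with one key for which such a CQA-rewriting does not exist. We determine how far the rewriting can be extended effectively when the target constraints are primary keys.

If the target schema has a single key, and that key is on a binary relation, then it is decidable whether all conjunctive queries are CQA-rewritable under a given LAV mapping. For every other target schema with a key, the problem is undecidable. For GLAV mappings, it is undecidable as soon as there is any key. In the undecidable LAV cases, deciding the rewritability of one fixed query is $\Sigma^0_2$-complete, even if arbitrary first-order constraints and queries are allowed in the rewriting. Moreover, no algorithm can find a rewriting of that query under the promise that one exists, although on instances with a solution the query just returns a source column.

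## 1 Introduction and Summary of Contributions

In data exchange, a schema mapping describes which target instances are acceptable translations, or *solutions*, of a source instance [2]. When the target has keys, a source instance may have no solution. Ten Cate, Halpert, and Kolaitis [1] proposed to repair the source in that case. A tuple is an *XR-certain answer* if it is a certain answer on every maximal subinstance that has a solution.

They gave two methods for computing these answers. The general one uses disjunctive logic programs. The simpler one compiles the mapping into source constraints and a source query, and then applies consistent query answering (CQA) [3]. This works for all GAV mappings with target egds [1, Theorem 4.1]. It fails for the LAV tgd
$$R(x,y)\Rightarrow\exists u\,(T(x,u)\wedge T(y,u))$$
when the first attribute of $T$ is a key [1, Theorem 4.2].

One counterexample leaves room for a better compiler, which would accept exactly the mappings that have a rewriting. There are interesting mappings for it to accept. Keep the same target, write $T^k(x,y)$ for "there is a $T$-path of length $k$ from $x$ to $y$", and consider
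$$\mathcal M_k:\qquad R(x,y,z)\Rightarrow T^k(x,y)\wedge T(y,z).$$
Under both $\mathcal M_2$ and $\mathcal M_3$, the key forces nulls to be replaced by constants. Yet every conjunctive query has a CQA-rewriting under $\mathcal M_2$, whereas $T(x,y)$ has none under $\mathcal M_3$ (Section 4.1). We ask for which targets an algorithm can tell such cases apart.

### 1.1 Summary of Contributions

Our first result (Theorem 3.2) answers this question for every target schema with primary keys. The table shows the status of the property that all conjunctive queries have a CQA-rewriting. The GAV column is from [1], and the first row is standard.

| Target keys | GAV | LAV | GLAV |
|---|---|---|---|
| none | always holds | always holds | always holds |
| exactly one, on a binary relation | always holds | **decidable** | **undecidable** |
| all other cases | always holds | **undecidable** | **undecidable** |

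Thus, up to relations without keys, the target used in the counterexample of [1] is the only one for which the LAV problem is both nontrivial and decidable.

Our second result (Theorem 3.3) concerns LAV mappings in the last row, with both schemas and the query fixed. The existence of a rewriting is $\Sigma^0_2$-complete, a rewriting cannot be computed even when one is known to exist, and its size has no computable bound. These statements hold even for rewritings by arbitrary first-order constraints and queries.

In the counterexamples of [1], every source instance has a solution, so repairs play no part. In Theorem 3.3, the query returns a source column whenever a solution exists. The whole difficulty lies in describing the repairs.

## 2 Preliminaries

### 2.1 Schema Mappings and Keys

Instances are finite sets of facts, and source instances contain no nulls. Dependencies and queries contain no constants, and are evaluated over the active domain. A conjunctive query (CQ) has at least one atom, and each of its variables occurs in an atom. A union of conjunctive queries (UCQ) may be empty and may equate answer variables.

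A *key* of a relation is a nonempty proper subset of its attributes that is required to determine the other attributes. A *keyed schema* gives each relation at most one key. We call it

- *narrow* if exactly one relation has a key and that relation is binary;
- *wide* if two relations have keys, or some relation of arity at least three has a key.

A keyed schema with a key is either narrow or wide.

A *GLAV mapping* consists of a source schema, a keyed target schema, and finitely many source-to-target tgds $\phi(\mathbf x)\Rightarrow\exists\mathbf y\,\psi(\mathbf x,\mathbf y)$. It is *LAV* if each $\phi$ is a single atom, and *GAV* if there are no existential variables. A *solution* for $I$ is a target instance that satisfies the keys and, together with $I$, the tgds. We call $I$ *solvable* if it has a solution. Subinstances of solvable instances are solvable. We write $\mathrm{certain}(q,I)$ for the set of tuples that answer $q$ in all solutions.

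For these mappings the chase terminates [2]. If $I$ is unsolvable, the chase equates two distinct constants. Otherwise it produces a universal solution, and the null-free answers to a CQ in that solution are the certain answers.

### 2.2 Repairs and Answers

A *source repair* of $I$ is a maximal solvable subinstance. The set $\text{XR-certain}(q,I)$ is the intersection of $\mathrm{certain}(q,I')$ over all source repairs $I'$.

For a set $\Sigma_s$ of source constraints, a *subset-repair* of $I$ is a maximal subinstance satisfying $\Sigma_s$. The set $\mathrm{CQA}(q_s,I,\Sigma_s)$ is the intersection of $q_s(I')$ over all subset-repairs $I'$.

### 2.3 Counter Machines

A *counter machine* has two counters and finitely many states, including an initial state $\iota$ and a signal state $\sigma$. A transition $(r,o,r')$ carries one of the six operations $\mathrm{inc}_i$, $\mathrm{dec}_i$, $\mathrm{zero}_i$, where $i=1,2$. The operation $\mathrm{dec}_i$ is enabled when counter $i$ is positive, and $\mathrm{zero}_i$ when it is zero. The transitions leaving a state are either none, one increment, or a pair $\mathrm{dec}_i,\mathrm{zero}_i$.

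The computation starts in $\iota$ with both counters zero. It *signals at time $n$* if it is in $\sigma$ after $n$ transitions. Counter machines effectively simulate Turing machines [13], and can be made to signal at chosen events of the simulation.

## 3 Framework and Related Work

### 3.1 Rewritings, Conflicts, and Witnesses

**Definition.** Let $\mathcal M$ be a mapping and $q$ a target CQ. A *first-order CQA-rewriting* of $q$ consists of a finite set $\Sigma_s$ of first-order sentences and a first-order query $q_s$, both over the source schema, such that
$$\text{XR-certain}(q,I)=\mathrm{CQA}(q_s,I,\Sigma_s)\quad\text{for all }I.$$
It is a *CQA-rewriting* if the sentences are universal and $q_s$ is a UCQ.

The mapping is *CQA-rewritable* if every CQ has a CQA-rewriting. It is *uniformly CQA-rewritable* if, in addition, one finite set of egds serves as $\Sigma_s$ for all CQs and holds exactly in the solvable instances.

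The uniform notion is the conclusion of [1, Theorem 4.1]. The weaker notion is the one refuted by the counterexamples there.

A *conflict* is a minimal unsolvable instance. A *witness* for $q$ is a pair $(I,\mathbf a)$ such that $I$ is solvable, $\mathbf a\in\mathrm{certain}(q,I)$, and no proper subinstance of $I$ has $\mathbf a$ as a certain answer. Conflicts, or witnesses for $q$, are *bounded* if their numbers of facts are bounded.

**Lemma 3.1.**

1. *If conflicts are bounded, then a finite set $\Sigma_s$ of egds defines the solvable instances. If the witnesses for $q$ are also bounded, then $q$ has a CQA-rewriting with this $\Sigma_s$.*
2. *If $q$ has a CQA-rewriting, then its witnesses are bounded.*

*Proof.* (1) Up to isomorphism, there are finitely many conflicts. For each conflict $I$, choose distinct constants $a,b$ that the chase equates. Reading constants as variables gives an egd $I\Rightarrow a=b$. Chase steps are logical consequences of the dependencies, so this egd holds in every solvable instance. Every unsolvable instance contains a conflict and violates its egd. Hence subset-repairs and source repairs coincide.

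In the same way, read each witness as a CQ, and let $q_s$ be the union of these CQs. Then $q_s(I)=\mathrm{certain}(q,I)$ for every solvable $I$.

(2) We adapt the argument of [1, Theorem 4.2]. The empty instance satisfies $\Sigma_s$, since otherwise every tuple would be a consistent answer on it. So every instance has a subset-repair.

Let $(I,\mathbf a)$ be a witness and $H$ a subset-repair of $I$. Then $\mathbf a\in q_s(H)$. The image of one match induces a subinstance $H_0\subseteq H$ of bounded size, and $H_0$ satisfies the universal sentences in $\Sigma_s$. Therefore $\mathbf a\in\text{XR-certain}(q,H_0)=\mathrm{certain}(q,H_0)$. By minimality, $H_0=I$. ∎

We can now state the main results.

**Theorem 3.2.** *Fix a keyed target schema. The following statements hold both for CQA-rewritability and for uniform CQA-rewritability.*

1. *If the schema is wide, the property is undecidable for LAV mappings, even with a fixed source schema.*
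2. *If the schema has a key, the property is undecidable for GLAV mappings.*
3. *If the schema is narrow, the property is decidable for LAV mappings, and the two notions coincide for them.*

**Theorem 3.3.** *There is a source schema $\mathbf S_0$ such that, for every wide target schema, there is a unary CQ $q_0$ with the following properties for LAV mappings from $\mathbf S_0$.*

1. *Deciding whether $q_0$ has a CQA-rewriting is $\Sigma^0_2$-complete. So is deciding whether it has a first-order CQA-rewriting.*
2. *No algorithm outputs a first-order CQA-rewriting of $q_0$ whenever a CQA-rewriting exists, even if it may behave arbitrarily on other inputs.*
3. *No computable function of the mapping bounds the least quantifier rank of a first-order CQA-rewriting of $q_0$, even among uniformly CQA-rewritable mappings.*

*The lower bounds use only mappings under which, on solvable instances, the certain answers of $q_0$ form the first column of a fixed source relation.*

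### 3.2 Related Work

**Connections with Datalog.** Boundedness of Datalog programs is undecidable [4], already for binary recursive predicates [5]. This yields undecidability when recursive target tgds are available. Our mappings have no target tgds, and their only recursion comes from a fixed set of keys. We borrow from [4] the idea of letting a recursion follow a stored machine computation. Abiteboul and Hull [8] showed that implication of functional dependencies through Datalog programs is undecidable.

For plain Datalog, an equivalent UCQ can be found whenever one exists, because equivalence to a given UCQ is decidable [7]. Theorem 3.3 shows that the corresponding statement fails for exchange-repairs. Our use of tree automata has its precedent in the decidability of monadic boundedness [6].

**Connections with views and schema mappings.** Duschka, Genesereth, and Levy [10] showed that functional dependencies can make recursion necessary when answering queries using views. Maier, Ullman, and Vardi [9] studied boundedness for universal relations. Their setting corresponds to typed LAV mappings that pad each tuple with nulls. Our mappings are untyped, and we claim nothing about that setting. Kolaitis et al. [11] proved it undecidable whether a plain second-order tgd is equivalent to a GLAV mapping in the presence of a source key.

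The closest result on exchange-repairs is [1, Theorem 4.2], which concerns one mapping. We know of no earlier result that settles any of the three bold entries in the table.

## 4 From Counter Machines to Schema Mappings

### 4.1 Path Mappings

We first take as target a *deterministic graph* over a finite alphabet. This has one binary relation per letter, keyed on its first attribute. For a nonempty word $w$, the *path atom* $x\xrightarrow{w}y$ asserts a path labelled $w$, with its own existential variables. A *path mapping* is a LAV mapping whose right-hand sides are conjunctions of path atoms between universal variables.

Let $E(I)$ be the set of triples $(a,w,b)$ asserted by the facts of $I$. Let $\mathrm{cl}(I)$ be its closure under *cancellation*:
$$(a,u,b),\ (a,uv,c)\quad\vdash\quad(b,v,c)\qquad(v\text{ nonempty}).$$
This is a form of Stallings folding [12]. A *clash* is a pair $(a,w,b),(a,w,c)$ with $b\ne c$. A triple *follows from $N$ facts* of $I$ if it lies in $\mathrm{cl}(I')$ for some $I'\subseteq I$ with $|I'|\le N$.

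**Lemma 4.1.** *For a path mapping:*

1. *$I$ is solvable if and only if $\mathrm{cl}(I)$ has no clash.*
2. *Suppose that, for some $N\ge1$ and all solvable $I$, every triple of $\mathrm{cl}(I)$ follows from $N$ facts. Then conflicts are bounded, and so are the witnesses for each CQ.*

*Proof.* (1) By determinism, every triple of $\mathrm{cl}(I)$ is a path in every solution. So a clash excludes solutions.

Suppose there is no clash. Call $(a,w,b)\in\mathrm{cl}(I)$ *reduced* if no triple starting at $a$ is labelled by a proper prefix of $w$. Build a graph $G(I)$ in which each reduced triple contributes a path from $a$ to $b$. The inner nodes of this path are nulls $[a,u]$, where $u$ ranges over the nonempty proper prefixes of $w$.

The reduced labels at $a$ are prefix-free, and each has one endpoint, so $G(I)$ is deterministic. A non-reduced triple splits by cancellation into two shorter triples. By induction on length, every triple is a path in $G(I)$. Hence $G(I)$ is a solution.

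(2) Let $I$ be a conflict. Suppose some triple of $\mathrm{cl}(I)$ follows from no proper subinstance, and take the first such triple in a derivation. It is either asserted by one fact, or has two premises that each follow from $N$ facts. So $|I|\le2N$. If there is no such triple, then both triples of a clash follow from $N$ facts, and again $|I|\le 2N$.

For witnesses, let $I$ be solvable. We claim:

$(*)$ For every set $G_0$ of $m$ edges of $G(I)$, there is $I'\subseteq I$ with $|I'|\le mN$ such that $G_0$ maps homomorphically into every solution for $I'$, fixing constants.

Indeed, choose for each edge a reduced triple that contributes it, and choose $I'$ so that these triples lie in $\mathrm{cl}(I')$. Send $[a,u]$ to the end of the $u$-path from $a$. Applying $(*)$ to a match of $q$ in $G(I)$ bounds the witnesses for $q$. ∎

**Example.** Consider the mappings from the introduction, and write labels as lengths.

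Under $\mathcal M_2$, cancellation derives $(b,1,c)$ from $(a,1,b)$ and $(a,2,c)$. If $(a,1,b)$ was itself derived, then $b$ ends a triple of length 2, and so begins an asserted triple of length 1. In a solvable instance, that triple is $(b,1,c)$. Hence Lemma 4.1(2) applies with $N=2$.

Under $\mathcal M_3$, take $R(a,0,1)$ and $R(b,1,2)$, together with $R(4i,4i+3,4i+4)$ and $R(4i+2,4i+5,4i+6)$ for $0\le i\le n$. This instance is solvable, and every solution has the path $0,1,\dots,4n+6$. If one of the last $2n+2$ facts is omitted, no connected component of the instance contains both $4n+4$ and $4n+5$. So $T(x,y)$ has unbounded witnesses.

Path mappings can be carried over to every wide schema.

**Lemma 4.2.** *For each wide target schema there is a unary CQ $q_0$ with the following property. Let $\mathcal M$ be a path mapping with a letter $f$ that occurs only in atoms of the form $x\xrightarrow{f}x$. One can construct a LAV mapping $\mathcal M^\sharp$ into the wide schema such that:*

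1. *$\mathcal M$ and $\mathcal M^\sharp$ have the same solvable instances;*
2. *on these instances, $\mathrm{certain}(q_0,I)=\{a:(a,f,a)\in E(I)\}$;*
3. *if $\mathcal M$ satisfies the hypothesis of Lemma 4.1(2), then $\mathcal M^\sharp$ is uniformly CQA-rewritable.*

*Proof.* Encode $f$ by the word $1$. Encode the other letters by distinct binary words of a common length that begin with $0$. This is a prefix code, so it commutes with cancellation and preserves clashes. We now work over $\{0,1\}$.

Replace each edge atom with letter $i$ by a formula $\theta_i(x,y)$ from an applicable row below. Key attributes precede the semicolon. On either side of the semicolon, the last argument is repeated to fill any remaining attributes.

| Available in the target | $\theta_0(x,y)$ | $\theta_1(x,y)$ |
|---|---|---|
| two keyed relations | $T_0(x;y)$ | $T_1(x;y)$ |
| a keyed relation with two or more non-key attributes | $\exists u\,T(x;y,u)$ | $\exists u\,T(x;u,y)$ |
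| a key with two or more attributes | $\exists u\,(T(x,x;u)\wedge T(x,u;y))$ | $\exists u\,(T(x,x;u)\wedge T(u,x;y))$ |

Let $q_0(x)=\theta_1(x,x)$.

In any instance $K$ satisfying the keys, $\theta_0$ and $\theta_1$ define a deterministic graph $K^\flat$. Conversely, a deterministic graph $G$ yields an instance $G^\sharp$ satisfying the keys. To obtain it, instantiate $\theta_i$ for each edge, using one fresh null $u_x$ per node $x$. In the second row, use the other successor of $x$ instead of $u_x$ if it exists. These two translations take solutions to solutions, which proves (1).

A constant satisfies $q_0$ in $G(I)^\sharp$ exactly when it has a $1$-loop in $G(I)$. Among the labels of triples, only the code of $f$ begins with $1$. This proves (2).

For (3), the keys ensure that each homomorphism $G_0\to K^\flat$ extends to a homomorphism $G_0^\sharp\to K$. Each fact of $G(I)^\sharp$ is produced by the at most two edges leaving one node. So a match of a CQ with $m$ atoms lies in $G_0^\sharp$ for some set $G_0$ of at most $2m$ edges. Now apply $(*)$, part (1), and Lemma 3.1(1). ∎

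### 4.2 The Construction

The source schema $\mathbf S_0$ has a unary relation Start, binary relations Link and Flag, and a 5-ary relation $\mathrm{Step}_o$ for each of the six operations $o$.

Let $C$ be a counter machine. The alphabet of the path mapping $\mathcal M_C$ consists of the states of $C$ and the letters $s,p,c_1,c_2,e,g,f$. Three of its tgds are
$$
\begin{aligned}
\mathrm{Start}(x)&\Rightarrow x\xrightarrow{p}x\wedge x\xrightarrow{c_1}x\wedge x\xrightarrow{c_2}x\wedge x\xrightarrow{\iota}x\wedge x\xrightarrow{e}x,\\
\mathrm{Link}(y,y')&\Rightarrow y\xrightarrow{ge}y',\\
\mathrm{Flag}(x,y)&\Rightarrow x\xrightarrow{f}x\wedge x\xrightarrow{\sigma e}y.
\end{aligned}
$$
For an operation $o$ on counter $i$, with $j$ the other counter, we add
$$
\begin{aligned}
\mathrm{Step}_o(x,y,u,v,w)\Rightarrow{}& x\xrightarrow{s}y\wedge y\xrightarrow{p}x\wedge y\xrightarrow{eg}x\\
&\wedge x\xrightarrow{c_i}u\wedge y\xrightarrow{c_i}v\wedge x\xrightarrow{c_j}w\wedge y\xrightarrow{c_j}w\\
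&\wedge\alpha_o\wedge\bigwedge_{(r,o,r')\text{ a transition}}x\xrightarrow{r\,s\,r'}y,
\end{aligned}
$$
where $\alpha_o$ is

- $u\xrightarrow{s}v$ for an increment;
- $u\xrightarrow{p}v\wedge v\xrightarrow{s}u$ for a decrement;
- $u\xrightarrow{p}u\wedge u\xrightarrow{p}v$ for a zero test.

We call such a source fact a *step from $x$ to $y$*.

The time points of a computation also serve as its counter values. The current state travels forward as a loop. When a $\sigma$-loop meets a flag, the letters $e$ and $g$ walk backward through the computation and forward along a Link path, comparing their lengths.

A *chain* consists of a fact $\mathrm{Start}(x_0)$ and steps from $x_{m-1}$ to $x_m$ for $m=1,\dots,n$.

**Lemma 4.3.** *Suppose the triples of $E(I)$ labelled $s,p,c_1,c_2$ have no clash, and consider a chain in $I$.*

1. *The elements $x_0,\dots,x_n$ are all equal or pairwise distinct.*
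2. *Suppose they are distinct. Let $\delta_1,\dots,\delta_n$ be a walk from $\iota$ in the state diagram, where $\delta_m$ has the operation of the $m$-th step. Then these are the first $n$ transitions of the computation of $C$.*

*Proof.* Treat the four letters as partial functions.

(1) If $x_l=x_m$ with $l<m$, then applying $p^{m-1}$ gives $x_0=x_1$. Hence $s(x_0)=x_0$, and all the elements are equal.

(2) We show by induction on $m$ that $\delta_1,\dots,\delta_m$ are correct, and that $c_i(x_m)=x_h$, where $h\le m$ is the value of counter $i$ at time $m$. The Start fact gives the case $m=0$. Suppose the next step operates on counter $i$, so that its argument $u$ is $x_h$.

- An increment gives $v=s(x_h)=x_{h+1}$.
- A zero test gives $p(x_h)=x_h=v$, so $h=0$.
- A decrement gives $v=p(x_h)$ and $s(v)=x_h$. Since $s(x_0)\ne x_0$, we have $h>0$ and $v=x_{h-1}$.

In each case $\delta_{m+1}$ is enabled and updates the counter correctly. The other counter is copied. ∎

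### 4.3 Bounding the Conflicts

**Proposition 4.4.** *If $C$ signals finitely often, then $\mathcal M_C$ has bounded conflicts. If $C$ halts, then $\mathcal M_C$ satisfies the hypothesis of Lemma 4.1(2).*

*Proof.* Let $N$ bound the number of states and all signal times. Let $I$ be an instance in which every subinstance with at most $3N+4$ facts is solvable. In particular, $E(I)$ has no clash.

Every label in $\mathrm{cl}(I)$ is a suffix of an asserted label. So the only possible cancellations are those of $r$ in $rsr'$, of $s$ in $sr'$, of $\sigma$ in $\sigma e$, of $e$ in $eg$, and of $g$ in $ge$.

Consider the first two kinds. By induction on derivations, every triple labelled by a state is a loop, and every triple $(a,sr',b)$ satisfies $b=s(a)$. Consequently, a clash can only have the label $e$ or $g$.

Moreover, $(a,r,a)$ is derivable exactly when some chain ends in $a$ and carries the operations of a walk from $\iota$ to $r$. Take a shortest such chain. If its elements are all equal, the walk repeats no state. Otherwise the walk is part of the computation, by Lemma 4.3. For $r=\sigma$, the chain therefore has at most $N$ steps.

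Every derivation of an $e$-triple or a $g$-triple starts from a *seed* $(a_0,e,b_0)$. A seed comes either from a Start fact, or from a Flag fact and a $\sigma$-loop. It follows from $N+2$ facts, and $p^N(a_0)$ is a fixed point of $p$. The derivation then alternates between two moves:

- $(a_j,e,b_j)$ and a step into $a_j$ give $(b_j,g,a_{j+1})$, where $a_{j+1}=p(a_j)$;
- this triple and $\mathrm{Link}(b_j,b_{j+1})$ give $(a_{j+1},e,b_{j+1})$.

In a shortest derivation, these $e$-triples are distinct. If the derivation reached index $N+1$, then $a_N=a_{N+1}$ would give a clash from $3N+4$ facts, contrary to our assumption. So every $e$-triple and every $g$-triple follows from $3N+3$ facts.

A conflict with more than $3N+4$ facts satisfies the assumption on $I$, and therefore has at most $6N+6$ facts.

If $C$ halts, let $N$ bound its running time as well. Then in a solvable instance every state loop follows from $N+1$ facts, and every triple labelled $sr'$ follows from $N+2$ facts. So all triples follow from $3N+3$ facts. ∎

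### 4.4 The Lower Bound

Suppose $C$ runs for at least $n$ steps. Let $\mathrm{Run}_n$ be the chain on distinct constants $x_0,\dots,x_n$ that records these steps, with the counter value $h$ represented by $x_h$.

**Proposition 4.5.** *Suppose $q_0$ has a first-order CQA-rewriting under $\mathcal M_C^\sharp$ in which all formulas have quantifier rank at most $k$. Then $C$ does not signal at any time $n\ge2^{k+2}$.*

*Proof.* Let $(\Sigma_s,q_s)$ be the rewriting, and suppose that $C$ signals at a time $n\ge2^{k+2}$. Take fresh constants $y_0,y_1,\dots$, let $F=\mathrm{Flag}(x_n,y_0)$, and put
$$I_m=\mathrm{Run}_n\cup\{F\}\cup\{\mathrm{Link}(y_j,y_{j+1}):j<m\}.$$

The set $E(I_m)$ has no clash, so derivations have the form described above. The $e$-triples are $(x_0,e,x_0)$ and $(x_{n-j},e,y_j)$ for $j\le\min(m,n)$. The $g$-triples have distinct first components. Hence $I_{n-1}$ is solvable and $I_n$ is not. The triple $(x_0,e,y_n)$ needs every fact of $I_n$, so $I_n$ is a conflict.

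Since $I_n\setminus\{F\}$ is a source repair, $x_n$ is not XR-certain on $I_n$. So $I_n$ has a subset-repair $H$ with $x_n\notin q_s(H)$. This $H$ is also a subset-repair of $H\cup\{F\}$, so $x_n$ is not XR-certain on $H\cup\{F\}$ either. But every proper subinstance of $I_n$ containing $F$ is solvable and has $x_n$ as a certain answer. Therefore
$$H=I_n\qquad\text{or}\qquad H=I_n\setminus\{F\}.$$

Finite linear orders with at least $2^{k+2}$ elements agree on all sentences of rank $k+2$ [15]. So the Link paths of $I_n$ and $I_{n-1}$, with $y_0$ distinguished, agree on formulas of rank $k$. This agreement is preserved by disjoint union with $(\mathrm{Run}_n,x_n)$. It is also preserved by adding $F$, which involves only distinguished elements.

Let $H'=I_{n-1}$ in the first case, and $H'=I_{n-1}\setminus\{F\}$ in the second. Then $H'\models\Sigma_s$ and $x_n\notin q_s(H')$. In the second case $I_n\not\models\Sigma_s$, and hence $I_{n-1}\not\models\Sigma_s$. So in both cases $H'$ is a subset-repair of $I_{n-1}$. This contradicts the fact that $x_n$ is XR-certain on the solvable instance $I_{n-1}$. ∎

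### 4.5 Proofs of Theorem 3.2(1) and Theorem 3.3

By Lemma 4.2(2), the certain answers of $q_0$ under $\mathcal M_C^\sharp$ are given on solvable instances by $\exists y\,\mathrm{Flag}(x,y)$. Together with Lemmas 3.1 and 4.2, the last two propositions yield the following.

- If $C$ halts, then $\mathcal M_C^\sharp$ is uniformly CQA-rewritable.
- If $C$ signals finitely often, then $q_0$ has a CQA-rewriting.
- If $C$ signals infinitely often, then $q_0$ has no first-order CQA-rewriting.

Given a Turing machine $D$, let $C$ simulate $D$, signal after each simulated step, and halt if $D$ does. Under either notion, $\mathcal M_C^\sharp$ is rewritable exactly when $D$ halts. This proves Theorem 3.2(1). By Proposition 4.5, a computable bound on the quantifier rank would give a computable bound on the halting time of $D$. This proves Theorem 3.3(3).

Next, let $C$ signal only when $D$ halts, and then stop. Now $q_0$ always has a CQA-rewriting. Given any first-order rewriting, of rank $k$, we can decide whether $D$ halts by running $C$ for $2^{k+2}$ steps. This proves Theorem 3.3(2).

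Finally, let $C$ enumerate a given recursively enumerable set and signal once for each new element. Finiteness of such sets is $\Sigma^0_2$-complete [14], so both problems in Theorem 3.3(1) are $\Sigma^0_2$-hard. They are in $\Sigma^0_2$ because correctness of a given rewriting on a given instance is decidable. ∎

### 4.6 Proof of Theorem 3.2(2)

Choose a keyed target relation, and write $T(x,y)$ for its atom with $x$ in all key attributes and $y$ in all others.

Given a counter machine $C$, use Start and one source relation $\mathrm{Step}_\delta$ for each transition $\delta$. Its facts count as steps with the operation of $\delta$. Let $\Delta$ consist of the following source egds, each with at most two atoms:

- egds stating that the triples labelled $s,p,c_1,c_2$ that Section 4.2 assigns to these facts have no clash;
- $\mathrm{Step}_\delta(x,y,\dots)\wedge\mathrm{Step}_{\delta'}(x,y',\dots)\Rightarrow x=y$, for all $\delta\ne\delta'$.

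The mapping has three kinds of tgds:

- $\phi\Rightarrow\exists z\,(T(z,x)\wedge T(z,x'))$, for each egd $\phi\Rightarrow x=x'$ in $\Delta$;
- $\mathrm{Start}(x)\wedge\mathrm{Step}_\delta(x,y,\dots)\Rightarrow T(x,y)$, for each $\delta$ leaving $\iota$;
- $\mathrm{Step}_\delta(x,y,\dots)\wedge\mathrm{Step}_{\delta'}(y,z,\dots)\Rightarrow T^2(x,z)$, whenever $\delta'$ leaves the state that $\delta$ enters.

The last two kinds assert triples over a one-letter alphabet. An instance is solvable exactly when it satisfies $\Delta$ and the closure of these triples has no clash. A solution is then $G(I)$, extended by one edge from a fresh null for each match of a body in $\Delta$. Every such edge, and every asserted triple, comes from at most two facts. So the proof of Lemma 4.1(2) applies to this mapping too.

In a solvable instance, a derivation by cancellation produces a sequence
$$(x_0,1,x_1),\ (x_1,1,x_2),\ \dots,\ (x_{n-1},1,x_n)$$
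along a chain. If the elements are all equal, the last triple is the first. Otherwise they are distinct, by Lemma 4.3(1). Then $\Delta$ forces all steps leaving $x_m$, for $m<n$, to carry the same transition. These transitions form a walk from $\iota$, so $C$ runs for at least $n$ steps, by Lemma 4.3(2).

If $C$ halts, derivations therefore have bounded length, and the mapping is uniformly CQA-rewritable. If $C$ does not halt, then each $\mathrm{Run}_n$ is solvable, and the certain answer $(x_{n-1},x_n)$ of $T(x,y)$ needs all its facts. By Lemma 3.1(2), this query has no CQA-rewriting. ∎

## 5 One Key on a Binary Relation

We now prove Theorem 3.2(3). Let $\mathcal M$ be a LAV mapping whose only target key is the first attribute of a binary relation $T$. We reduce rewritability to a question about paths that are glued together, remove cycles from that question, and answer it with tree automata.

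### 5.1 Bounded Merges

For a source fact $t$ that is solvable on its own, let $H(t)$ be the result of chasing $\{t\}$, using nulls private to $t$. For a constant $a$ of $t$, the *orbit* $D_t(a)$ is the part of the $T$-graph of $H(t)$ reachable from $a$, including $a$. It is a path or a *lasso*, that is, a path running into a cycle.

Let $P(t)$ be the union of the orbits of $t$. Up to isomorphism there are finitely many facts $t$. Let $d$ bound the number of nodes of $P(t)$.

For an instance $I$ of such facts, an *occurrence* is a node of the disjoint union of the graphs $P(t)$, for $t\in I$. It is *marked* if it is a constant. Let $\sim_I$ be the least equivalence relation on occurrences such that:

- **(M1)** occurrences of the same constant are equivalent;
- **(M2)** if two equivalent occurrences both have successors, then the successors are equivalent.

The key forces these identifications in $\bigcup_t H(t)$, and it holds once they are made. So $I$ is solvable exactly when no two distinct constants are equivalent, and the quotient is then a universal solution.

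We say that *merges are bounded* if there is $N\ge1$ with the following property: whenever $I$ is solvable and $u\sim_I v$, we have $u\sim_{I'}v$ for some $I'\subseteq I$ with at most $N$ facts, including the facts of $u$ and $v$.

**Lemma 5.1.** *CQA-rewritability, uniform CQA-rewritability, and boundedness of merges are equivalent for $\mathcal M$.*

*Proof.* Suppose $\mathcal M$ is CQA-rewritable, and let $u\sim_I v$ with $I$ solvable. Within their own facts, $u$ is the $i$-th successor of a constant $a$, and $v$ is the $j$-th successor of a constant $b$, where $i,j<d$. If $i=j=0$, these two facts suffice. Otherwise $(a,b)$ is a certain answer of $\exists z\,(T^i(x,z)\wedge T^j(y,z))$, where $T^0$ means equality. These finitely many CQs have bounded witnesses, by Lemma 3.1(2). Adding the facts of $u$ and $v$ to a witness shows that merges are bounded.

Conversely, suppose merges are bounded by $N$. In a conflict with at least two facts, derive an equivalence between distinct constants. Take the first pair in the derivation that is equivalent in no proper subinstance. It comes from (M1) or from at most two earlier pairs. So the conflict has at most $2N$ facts.

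A match of a fixed CQ in the universal solution uses boundedly many facts of the instances $H(t)$. It also uses boundedly many equivalences among their entries and the answer constants. So witnesses are bounded, and Lemma 3.1(1) gives uniform CQA-rewritability. ∎

### 5.2 From Facts to Orbits

A *zigzag* consists of a solvable fact $t$, constants $a,b$ of $t$, and a node $v\in D_t(a)\cap D_t(b)$ that lies outside
$$D_0=\bigcup\{D_t(c): c\text{ is a constant in }D_t(a)\cap D_t(b)\}.$$
The null in the counterexample of [1] is such a node.

**Lemma 5.2.** *If there is a zigzag, then merges are unbounded.*

*Proof.* Take disjoint copies $t_1,\dots,t_n$ of $t$, together with their chase results. Glue copy $i$ to copy $i+1$ along $D_t(a)$ for odd $i$, and along $D_t(b)$ for even $i$. Gluing along sets closed under successors preserves the key, so the resulting source instance is solvable. All copies of $v$ are equivalent in it.

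Now delete $t_i$, where $1<i<n$. The two remaining halves share exactly the constants of $D_t(a)\cap D_t(b)$. Glue each half as before, and glue the halves to each other along $D_0$ only. This gives a solution in which the first and last copies of $v$ differ. Their equivalence therefore needs all $n$ facts. ∎

A *shape* is the isomorphism type of an orbit, recording which nodes are marked. There are finitely many shapes. A *system* is a finite family of copies of shapes, in each of which the marked nodes are labelled by distinct constants. We call its members orbits as well.

Rules (M1) and (M2) define $\sim$ on a system. Solvability and bounded merges are defined as before, counting orbits instead of facts. Identical orbits are equivalent node by node, so forbidding repetitions does not affect boundedness.

**Lemma 5.3.** *If there is no zigzag, then merges are bounded for $\mathcal M$ exactly when they are bounded for systems.*

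*Proof.* Given an instance, replace each fact by disjoint copies of its orbits. A node shared by two of these orbits is reachable from a constant shared by them, so its two copies are equivalent. Thus the system induces the same equivalence as the instance, and a bound for systems gives a bound for $\mathcal M$.

Given a system, complete each orbit to a fact $t$ that produces it, using fresh constants outside the orbit. Extending $\sim$ by singleton classes on the new nodes keeps it closed under (M1) and (M2). So solvability and the equivalences among the original nodes are unchanged. The same holds for every subsystem, and a bound for $\mathcal M$ gives a bound for systems. ∎

### 5.3 Eliminating Cycles

The *graph* $J$ of a solvable system is its quotient by $\sim$. Each node of $J$ is a class of occurrences and has at most one successor. A node is *marked* if it contains a marked occurrence. The system is *acyclic* if $J$ has no cycle. We say that $w'$ lies *behind* $w$ if $w$ is reachable from $w'$.

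**Lemma 5.4.** *Let $w$ be a node of $J$ that is not on a cycle. If $w$ is unmarked, then it has exactly one incoming edge. If $w$ is marked, then along each incoming edge some orbit arrives at a marked occurrence.*

*Proof.* Each occurrence in $w$ has at most one predecessor in its orbit, and each unmarked occurrence has exactly one. For an edge from $w'$ to $w$, let $F$ be the set of occurrences in $w$ whose predecessor lies in $w'$. Suppose $F$ is a proper subset of $w$ with no marked member. Then splitting $F$ off gives a finer equivalence that still satisfies (M1) and (M2), which is impossible. Both claims follow. ∎

**Lemma 5.5.** *If merges are bounded for acyclic systems, then they are bounded for all systems.*

*Proof.* Let $N$ be the bound for acyclic systems, and let $u\sim v$ in a solvable system. We may assume that its graph $J$ is connected.

*Case 1: no orbit is a lasso.* Number the nodes of each orbit from 0. For each orbit $O$ and integer $h$, form a copy $O^h$ in which a label $a$ at position $i$ becomes $(a,h+i)$. The family of all copies maps into the graph on $J\times\mathbb Z$ whose edges follow $J$ and increase the integer by one. So each finite subfamily is solvable and acyclic.

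Suppose position $i$ of $O$ is equivalent to position $j$ of $Q$. By induction on derivations, for every integer $\ell$ the same positions of $O^{\ell-i}$ and $Q^{\ell-j}$ are equivalent in some finite subfamily. There, $N$ orbits suffice. Forgetting the integers gives at most $N$ orbits of the original system that yield $u\sim v$.

*Case 2: some orbit is a lasso.* Then $J$ has a cycle $Z$ with at most $d$ nodes, and every node leads to $Z$.

An equivalence within a node $w\notin Z$ uses only orbits that start at or behind $w$. If $w$ is at distance at least $d$ from $Z$, these orbits miss $Z$ and form an acyclic system, so $N$ of them suffice. By Lemma 5.4, an equivalence within any node outside $Z$ follows from at most two equivalences within its predecessors. So $2^dN$ orbits suffice for every equivalence outside $Z$.

It remains to treat $u,v$ on $Z$. Discard the orbits that miss $Z$. Trim each orbit that enters $Z$ from outside, so that it starts at its last occurrence outside $Z$. Mark that occurrence with a new constant that depends only on its node in $J$. We still have $u\sim v$, because the only premises from outside $Z$ that a derivation uses on $Z$ are now instances of (M1).

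Each remaining orbit contains at most one new constant, and its other labels are among the at most $d$ constants on $Z$. Group the orbits by their new constant, with one further group for those that have none. Up to repetitions and renaming of the new constant, there are boundedly many types of group.

Keep the groups of $u$ and $v$, and one group of each type. Remove repeated orbits other than those of $u$ and $v$. Renaming new constants maps the trimmed system into this bounded part and fixes $u$ and $v$. Such a map preserves derivations, so $u\sim v$ holds in the bounded part.

Finally, restore the original orbits of this part. For each pair of them with the same new constant, add the at most $2^dN$ orbits that justify the corresponding equivalence outside $Z$. This gives a bounded subsystem in which $u\sim v$. ∎

### 5.4 Proof of Theorem 3.2(3)

From now on, systems have no repeated orbits. Call a solvable system *critical* if it has a pair $u\sim v$ that is equivalent in no proper subsystem containing both. Merges are bounded for acyclic systems exactly when the critical acyclic systems have bounded size.

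**Lemma 5.6.** *The graph of a critical acyclic system is a tree in which every node has at most $d+2$ incoming edges.*

*Proof.* Let the pair $u,v$ lie in the node $w_0$. For each edge $\varepsilon$ into a marked node, use Lemma 5.4 to choose an initial segment $\rho(\varepsilon)$ of an orbit that has $\varepsilon$ as its last edge and ends in a marked occurrence.

Select the initial segments ending in $u$ and in $v$. Whenever a selected segment traverses an edge $\varepsilon$ into a marked node, select $\rho(\varepsilon)$ too. Repeat until nothing changes.

We claim that any two occurrences on selected segments that lie in the same node of $J$ are equivalent using only the orbits of selected segments. We argue by induction from the leaves of $J$. At an unmarked node, the two occurrences have predecessors in the same node, and (M2) applies. At a marked node, an unmarked occurrence that arrives along $\varepsilon$ is equivalent by (M2) to the end of $\rho(\varepsilon)$, and all marked occurrences are equivalent by (M1).

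By criticality, every orbit has a selected segment. So $J$ is a tree, consisting of the selected segments and the path ahead of $w_0$.

Consider an edge $\varepsilon$ into a node $w$ that lies on a selected segment, and take the first segment selected that contains it. This segment is one of the two starting segments, or it is $\rho(\varepsilon')$ for some $\varepsilon'\ne\varepsilon$. In the latter case, $\varepsilon'$ is among the first $d$ edges ahead of $w$. Each of these at most $d+2$ segments enters $w$ along at most one edge. ∎

A *diagram* is a finite ordered tree with at most $d+2$ children per node, in which each node is labelled by a set of path shapes. Each shape is laid from its node towards the root. We require that all shapes fit and that together they cover every node. Labelling each marked occurrence by its tree node gives a solvable acyclic system.

By Lemma 5.6, every critical acyclic system arises from a diagram, up to renaming. The number of nodes of a diagram and its number of orbits are within constant factors of each other. Hence merges are bounded for acyclic systems exactly when there are finitely many critical diagrams.

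Criticality of a diagram is expressible in monadic second-order logic. An occurrence at a node $w$ is described by its shape and by the sequence of fewer than $d$ child positions leading from $w$ to the start of its orbit. There are finitely many such descriptions. Equivalent occurrences lie at the same tree node, so a candidate equivalence is coded by one set of nodes for each pair of descriptions. A subsystem is coded by one set of nodes for each shape. The equivalence axioms, (M1), and (M2) are first-order conditions on these sets. By quantifying over the sets, we can define the least such equivalence for any subsystem, and hence criticality.

A monadic second-order sentence on finite labelled trees of bounded branching can be effectively translated into a tree automaton [16], and finiteness of the language of such an automaton is decidable.

The algorithm is now as follows. Compute the finitely many instances $H(t)$, and reject if there is a zigzag. Otherwise, accept exactly when there are finitely many critical diagrams. By Lemmas 5.1–5.6, this decides both notions of rewritability. ∎

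## 6 Concluding Remarks

For LAV mappings with target keys, an algorithm can recognize all CQA-rewritable mappings only when the target has no key or a single key on a binary relation. For every other keyed target, any sound rewriting procedure must miss some query that has a rewriting, even if the procedure is allowed to run forever when none exists. The translation of [1] into disjunctive logic programs is effective for all the mappings considered here. It therefore cannot be replaced by a CQA-based compiler, even on the inputs for which CQA is expressive enough.

Two questions about narrow targets remain open. We have not determined the exact complexity of the decidable problem, and our algorithm does not decide the rewritability of an individual query.
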